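# What an optimal entanglement test must know about a generic state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse relative entropy of entanglement is the optimal error exponent for testing a known state against all separable states, and for distilling ebits from it with non-entangling operations. We ask how much must be known about the state to attain this exponent. For generic states of a finite-dimensional bipartite system, which include almost all entangled states, the answer is the eigenbasis. One protocol is optimal on all full-rank states diagonal in a given basis, whereas a smooth connected family of generic states can share an optimal protocol only if its members commute. Every protocol is suboptimal on almost every entangled state, although the optimal distillation yield can be approached without knowing the input. For every full-rank entangled state, we also determine the exact first-order loss of exponent caused by a small uncertainty in the state. It is a single-copy average along the orbit of the closest separable state under the modular flow.

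## I. Introduction

Entanglement distillation can be judged by the number of ebits it produces or by their quality. Lami, Berta and Regula showed that the second criterion has a single-copy answer [1]. Under non-entangling operations, the best exponent of the distillation error is the reverse relative entropy of entanglement. The same number governs entanglement testing, where copies of a state must be distinguished from an arbitrary separable state.

Their construction has a feature that invites a question. In the classical version of the problem, their test checks whether the empirical distribution is close to a free one. Like Hoeffding's test [2], it does not refer to the distribution being certified. Their quantum test, however, begins with a measurement chosen for the state at hand. Is this dependence necessary, and if so, which features of the state have to be known?

For the yield, no prior knowledge is needed. Lami, Regula and Takagi approach the optimal rate by first estimating the state [3]; see also [4]. This argument does not carry over to error exponents, because the probability of a wrong estimate is itself part of the error.

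Obstructions are known when the separable states are replaced by one fixed state. The Stein exponent against a set of alternatives can be smaller than the exponent against each member [5], even for two members [6]. Hayashi and Fang evaluated it for phase orbits [7]. Ferrezuelo-Oteo, Vazquez-Vilar and Koch deduced that, unless the fixed state is maximally mixed, every test is suboptimal on at least one alternative [8]. These results do not decide our question, since an entanglement test only has to match the relative entropy from the *closest* separable state, which changes with the alternative. For entanglement itself, worst-case exponents over a set of inputs are known through regularised formulas [9, 10].

Our first result identifies the required knowledge. Knowing the eigenbasis of a full-rank state is enough. Conversely, for generic states, the eigenbasis cannot move along a family on which one test stays optimal. In total dimension $d$, the generic states served optimally by any one test form a set of dimension at most $d-1$, in a state space of dimension $d^2-1$.

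Our second result gives the cost of imperfect knowledge. When the state is known up to a perturbation of size $\varepsilon$, we compute the unavoidable loss of exponent to first order in $\varepsilon$, with no regularisation. Generically, its coefficient is positive as soon as the uncertainty involves the eigenbasis.

Both results come from one mechanism. A test that is optimal on a generic state must have exponent zero on a whole curve of other entangled states.

## II. Entanglement testing with an unknown state

### A. Setting

Fix $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ with $d_A,d_B\ge2$, and put $d=d_Ad_B$. Let $\mathcal S_n$ be the states on $n$ copies that are separable across $A^n:B^n$, and let $\mathcal S=\mathcal S_1$. Logarithms are natural, and $\|\cdot\|$ is the operator norm. We write

$$D(\sigma\|\rho)=\operatorname{Tr}\sigma(\ln\sigma-\ln\rho),\qquad D(\mathcal S\|\rho)=\min_{\sigma\in\mathcal S}D(\sigma\|\rho).$$

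A *test* is a sequence $M=(M_n)$ with $0\le M_n\le\mathbb 1$, where $M_n$ represents the verdict "separable". Put $a_n=\min_{\tau\in\mathcal S_n}\operatorname{Tr}M_n\tau$. The test is *admissible* if $\liminf a_n>0$, and *sound* if $a_n\to1$. Our impossibility results hold for all admissible tests, and the tests we construct are sound. The exponent of $M$ on $\rho$ is

$$E_M(\rho)=\liminf_{n\to\infty}-\frac1n\ln\operatorname{Tr}M_n\rho^{\otimes n}.$$

We use the generalised quantum Sanov theorem [1] in the following form: *for every state $\rho$, all admissible tests satisfy $E_M(\rho)\le D(\mathcal S\|\rho)$, and some sound test attains equality.* When equality holds we call $M$ *optimal on $\rho$*. Let $\mathcal O_M$ be the set of full-rank entangled states on which $M$ is optimal.

All our statements also concern distillation. Let $\Phi_m$ be the state of $m\ge1$ ebits. Non-entangling channels $\Lambda_n$ give the admissible test $M_n=\mathbb 1-\Lambda_n^\dagger(\Phi_m)$, and their infidelity on $\rho^{\otimes n}$ is $\operatorname{Tr}M_n\rho^{\otimes n}$. Conversely, a sound test gives non-entangling channels with this infidelity and with $m\to\infty$. Both constructions are in the proof of [1, Lemma 1], and neither depends on $\rho$.

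### B. The closest separable state and its orbit

For full-rank $\rho$, the minimum defining $D(\mathcal S\|\rho)$ is attained at a unique state $\sigma_\rho$, which has full rank (Lemma 5). Given $\rho$ and a state $\sigma$, we write

$$\sigma_y=\rho^{iy}\sigma\rho^{-iy},\qquad y\in\mathbb R,$$

for the orbit of $\sigma$ under the modular flow of $\rho$. Two weights on the orbit will appear:

$$\beta(y)=\frac{\pi}{2\cosh^2(\pi y)},\qquad \kappa(y)=\frac{\pi}{2\sinh^2(\pi y)}.$$

The first is a probability density, and we put $\bar\sigma=\int\beta(y)\sigma_y\,dy$.

Call a full-rank entangled state $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ *generic* if:

- **(G1)** the numbers $\omega_{ij}=\ln(p_i/p_j)$, $i\ne j$, are pairwise distinct;
- **(G2)** $\langle e_i|\sigma_\rho|e_j\rangle\ne0$ for all $i\ne j$.

Condition (G1) implies that the spectrum is simple. Condition (G2) depends on the shape of $\mathcal S$: it would fail everywhere if $\mathcal S$ were invariant under all unitaries.

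**Lemma 1.** *For all $d_A,d_B\ge2$, the generic states form an open set $\mathcal G$ of full Lebesgue measure among the entangled states.*

## III. The price of not knowing the state

**Theorem 2 (The eigenbasis).**

*(a) For every orthonormal basis of $\mathbb C^d$, some sound test is optimal on all full-rank states diagonal in that basis.*

*(b) Let $\mathcal F\subseteq\mathcal G$ be a family in which any two states are joined by a Lipschitz path within $\mathcal F$. Some admissible test is optimal on all of $\mathcal F$ if and only if the states in $\mathcal F$ commute pairwise.*

*(c) For every admissible test $M$, the set $\mathcal O_M\cap\mathcal G$ has Hausdorff dimension at most $d-1$, and this bound is attained. In particular, $E_M(\rho)<D(\mathcal S\|\rho)$ for almost every entangled state $\rho$.*

To quantify the failure, consider a compact family $\mathcal F$ of full-rank states. Its *guaranteed exponent* and its *loss* are

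$$E(\mathcal F)=\sup_M\min_{\tau\in\mathcal F}E_M(\tau),\qquad L(\mathcal F)=\inf_M\max_{\tau\in\mathcal F}\big[D(\mathcal S\|\tau)-E_M(\tau)\big],$$

where $M$ ranges over admissible tests.

**Theorem 3 (Exact first-order price).** *Let $\rho$ be any full-rank entangled state, let $\sigma=\sigma_\rho$, and let $K$ be a non-empty compact set of traceless Hermitian operators. Write $\widetilde X=\rho^{-1/2}X\rho^{-1/2}$. As $\varepsilon\to0^+$,*

$$E(\rho+\varepsilon K)=D(\mathcal S\|\rho)-\varepsilon\int\beta(y)\max_{X\in K}\operatorname{Tr}\widetilde X\sigma_y\;dy+o(\varepsilon),\tag{1}$$

$$L(\rho+\varepsilon K)=\varepsilon\int\beta(y)\max_{X\in K}\operatorname{Tr}\widetilde X(\sigma_y-\bar\sigma)\;dy+o(\varepsilon).\tag{2}$$

*Both expansions also hold if only sound tests are allowed. For generic $\rho$, the integral in (2) vanishes if and only if $X-X'$ commutes with $\rho$ for all $X,X'\in K$.*

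An experimenter who knew the perturbation would obtain (1) with the maximum outside the integral. The effect of ignorance is thus that the worst perturbation is chosen separately at each point of the orbit. Even a small unknown local phase, which leaves $D(\mathcal S\|\rho)$ unchanged, can cost a term linear in its size. Supplementary Note F gives a two-qubit example.

The role of the orbit is explained by a strengthening of the converse part of quantum Stein's lemma.

**Theorem 4 (Trade-off along the orbit).** *Let $M$ be admissible, and let $\rho,\sigma$ be full-rank states with $E_M(\sigma)=0$. Then*

$$E_M(\rho)+\int\kappa(y)\,E_M(\sigma_y)\,dy\le D(\sigma\|\rho).\tag{3}$$

*In particular, if $M$ is optimal on $\rho$ and $\sigma=\sigma_\rho$, then $E_M(\sigma_y)=0$ for all $y$, although every $\sigma_y\ne\sigma$ is entangled.*

## IV. Discussion

Yield and quality behave differently when the input is unknown. One protocol can approach the optimal yield on all states [3], but each protocol attains the optimal error exponent only on a null set of entangled states. Among smooth connected families of generic states, the universality of the classical test of [1] survives exactly for the commuting ones.

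The single-copy character of the problem does survive, to first order. Equation (1) evaluates the first-order term of the regularised worst-case exponent in [9, Corollary 2]. Apart from $K$, it needs only $\rho$ and $\sigma_\rho$.

We have not treated singular states or distillation at a positive rate. Theorem 2 also does not classify the discrete families, or the families of non-generic states, that can share an optimal test.

## V. Methods

Complete proofs are in the Supplementary Information. Here we describe the ideas.

### A. Error exponents are subharmonic

If $g(z)$ is a holomorphic matrix function, then $\operatorname{Tr}M_n(gg^\dagger)^{\otimes n}$ is the squared norm of a holomorphic vector. Its logarithm is subharmonic, and this property passes to the exponent.

We take $g(z)=\rho^z\sigma^{1/2-z}$. The line $\operatorname{Re}z=0$ traces out the orbit $\sigma_y$, and the line $\operatorname{Re}z=1/2$ represents $\rho$. Large exponents on these lines push the subharmonic function down between them. Since $\sigma$ must be accepted, the mean-value inequality at $z=0$ limits how far this can go. The weights $\beta$ and $\kappa$ are derivatives of the two Poisson kernels of the strip.

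The use of these kernels goes back to Hirschman [11], and $\beta$ is familiar from multivariate trace inequalities [12]. Complex-analytic constraints on distillation tests have also been applied to the Rains bound [13].

### B. From one optimal state to two

Suppose a test is optimal on $\rho$. It then has exponent zero on each $\sigma_y$, so its exponent on another state $\rho'$ is at most $D(\sigma_y\|\rho')$ for every $y$. Optimality on $\rho'$ therefore imposes one inequality for each $y$. Fourier analysis in $y$ turns these into bounds on the off-diagonal entries of $\ln\rho'$ in the eigenbasis of $\rho$.

### C. Matching tests

To serve several states at once, we apply the theorem of [1] to a weighted mixture of their tensor powers. The inequality of Sutter, Berta and Tomamichel [12] bounds the resulting exponent by an integral against the same density $\beta$, and the two bounds meet to first order. That inequality was previously combined with composite testing in [5]. For a commuting family we use Hayashi's measurement for Stein's lemma [14], which can be chosen to depend only on the eigenbasis of the alternative.

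---

# Supplementary Information

## A. Preliminaries

A *witness* is a Hermitian operator $W$ with $\operatorname{Tr}\tau W\ge0$ for all $\tau\in\mathcal S$. Part (b) below is the reverse analogue of a known parametrisation for the ordinary relative entropy of entanglement [15].

**Lemma 5.** *Let $\rho,\rho'$ be full-rank states, and put $D=D(\mathcal S\|\rho)$.*

*(a) The minimiser $\sigma=\sigma_\rho$ is unique and has full rank. The operator $W=\ln\sigma-\ln\rho-D\mathbb 1$ is a witness with $\operatorname{Tr}\sigma W=0$. It is non-zero if $\rho$ is entangled.*

*(b) If $\tau\in\mathcal S$ has full rank and $W'$ is a witness with $\operatorname{Tr}\tau W'=0$, then $\tau$ is the minimiser for the state proportional to $\exp(\ln\tau-W')$.*

*(c) With $\Delta=\ln\rho'-\ln\rho$,*

$$\|\sigma_{\rho'}-\sigma\|_1\le\|\Delta\|,\qquad -\tfrac12\|\Delta\|^2\le D(\mathcal S\|\rho')-D+\operatorname{Tr}\sigma\Delta\le0.\tag{4}$$

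*(d) Uniformly over bounded traceless Hermitian $X$,*

$$D(\mathcal S\|\rho+\varepsilon X)=D-\varepsilon\operatorname{Tr}\widetilde X\bar\sigma+O(\varepsilon^2).\tag{5}$$

**Proof.** (a) Uniqueness follows from strict convexity. Mixing a singular state with weight $t$ of $\mathbb 1/d$ raises its entropy by order $t\ln(1/t)$, so a singular state cannot be the minimiser. The witness property is the first-order optimality condition. If $W=0$, then $\sigma=\rho$.

(b) With $Z=\operatorname{Tr}\exp(\ln\tau-W')$, the relative entropy from any state $\xi$ to the given state is $D(\xi\|\tau)+\operatorname{Tr}\xi W'+\ln Z$.

(c) Put $\sigma'=\sigma_{\rho'}$, $D'=D(\mathcal S\|\rho')$ and $r=\|\sigma'-\sigma\|_1$. By (a) and Pinsker's inequality,

$$D'+\operatorname{Tr}\sigma'\Delta=D(\sigma'\|\rho)=D+D(\sigma'\|\sigma)+\operatorname{Tr}\sigma'W\ge D+r^2/2.$$

Likewise $D-\operatorname{Tr}\sigma\Delta\ge D'+r^2/2$, which gives the upper bound in (4). Adding the two inequalities gives $r^2\le r\|\Delta\|$. The first one also gives $D'-D+\operatorname{Tr}\sigma\Delta\ge r^2/2-r\|\Delta\|\ge-\|\Delta\|^2/2$.

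(d) We have $\int\beta(y)e^{i\omega y}dy=(\omega/2)/\sinh(\omega/2)$. Hence

$$\frac{\ln p_i-\ln p_j}{p_i-p_j}=\frac1{\sqrt{p_ip_j}}\int\beta(y)e^{i\omega_{ij}y}dy,$$

where the left side is read as $1/p_i$ if $p_i=p_j$. For $\rho'=\rho+\varepsilon X$ this gives $\operatorname{Tr}\sigma\Delta=\varepsilon\operatorname{Tr}\widetilde X\bar\sigma+O(\varepsilon^2)$. Now use (4). ∎

For an admissible test and a positive definite operator $\tau$, define

$$U_n(\tau)=\frac1n\ln\operatorname{Tr}M_n\tau^{\otimes n},\qquad U(\tau)=\limsup_{n\to\infty}U_n(\tau).$$

On states, $U=-E_M$.

**Lemma 6.** *The function $U$ is finite, vanishes on full-rank separable states, and satisfies $U(\tau)\le\ln\operatorname{Tr}\tau$. It is locally Lipschitz, with constants independent of $M$. If $g(z)$ is holomorphic and invertible, then $U(g(z)g(z)^\dagger)$ is subharmonic.*

**Proof.** The upper bound follows from $M_n\le\mathbb 1$, and the vanishing from admissibility. If $e^{-c}\tau\le\tau'\le e^c\tau$, then $|U_n(\tau)-U_n(\tau')|\le c$ whenever $M_n\ne0$. This gives the Lipschitz property, and comparison with $\mathbb 1/d$ gives finiteness.

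Each $U_n(gg^\dagger)=\frac2n\ln\|M_n^{1/2}g^{\otimes n}\|_2$ is subharmonic. For large $n$, the function $\sup_{m\ge n}U_m(gg^\dagger)$ is continuous by equicontinuity, and is therefore subharmonic. So is the decreasing limit of these functions. ∎

## B. Proof of Theorem 4

For $a>0$ put

$$\beta_a(y)=\frac{\pi}{4a\cosh^2(\pi y/2a)},\qquad\kappa_a(y)=\frac{\pi}{4a\sinh^2(\pi y/2a)}.$$

Each $\beta_a$ is a probability density, and $\beta_{1/2}=\beta$, $\kappa_{1/2}=\kappa$.

**Lemma 7.** *Let $w$ be continuous and subharmonic on $\mathbb C$, and bounded on vertical strips. Suppose that $w(0)=0$ and that $w(x+iy)\le Cx^2$ for $-1\le x\le0$. Then, for every $a>0$,*

$$I:=\int\beta_a(y)\,w(a+iy)\,dy+\int\kappa_a(y)\,w(iy)\,dy\ge0.$$

**Proof.** Since $w(iy)\le0$, the quantity $I$ is well defined in $[-\infty,\infty)$. For $0<x<a$, the bounded subharmonic function $w$ lies below its Poisson integral:

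$$w(x+is)\le\int P_-(x,y-s)\,w(iy)\,dy+\int P_+(x,y-s)\,w(a+iy)\,dy,$$

where

$$P_\pm(x,y)=\frac1{2a}\,\frac{\sin(\pi x/a)}{\cosh(\pi y/a)\pm\cos(\pi x/a)}.$$

Take $x+is=re^{i\theta}$ with $|\theta|<\pi/2$, and let $r\to0$. For $y\ne0$, the kernels $P_-/r$ and $P_+/r$ tend to $\kappa_a(y)\cos\theta/a$ and $\beta_a(y)\cos\theta/a$. Fatou's lemma for the first integral and dominated convergence for the second give

$$\limsup_{r\to0}\frac{w(re^{i\theta})}r\le\frac{I\cos\theta}a.$$

Because $\int P_+\,dy=x/a$, these quotients are bounded above uniformly in $r$ and $\theta$. On the left half of the circle, $w/r\le Cr$. The mean-value inequality at $0$ and Fatou's lemma in $\theta$ now give

$$0\le\limsup_{r\to0}\frac1r\int_{-\pi}^{\pi}w(re^{i\theta})\,d\theta\le\frac{2I}a.\qquad∎$$

**Proof of Theorem 4.** For $z=x+iy$, define

$$w(z)=U\big(\rho^{x}\sigma_y^{1-2x}\rho^{x}\big)+2xD(\sigma\|\rho).\tag{6}$$

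The argument of $U$ is $gg^\dagger$ for $g(z)=\rho^z\sigma^{1/2-z}$. By Lemma 6, $w$ is continuous, subharmonic and bounded on vertical strips. Moreover $w(0)=-E_M(\sigma)=0$, and

$$w(z)\le\ln\operatorname{Tr}\rho^{2x}\sigma^{1-2x}+2xD(\sigma\|\rho)=O(x^2).$$

Thus Lemma 7 applies. Since $w(iy)=-E_M(\sigma_y)$ and $w(\frac12+iy)=D(\sigma\|\rho)-E_M(\rho)$, the choice $a=1/2$ gives (3).

If $M$ is optimal on $\rho$ and $\sigma=\sigma_\rho$, the integral in (3) vanishes. The function $y\mapsto E_M(\sigma_y)$ is continuous and non-negative, so it is zero everywhere. Finally, $D(\sigma_y\|\rho)=D(\mathcal S\|\rho)$. By uniqueness of the minimiser, $\sigma_y$ is separable only if it equals $\sigma$. ∎

## C. Proof of Lemma 1

Openness follows from the continuity of $\sigma_\rho$. Condition (G1) fails only on a null set, so it remains to treat (G2).

### 1. Reduction to finding one point

Let $H$ be Hermitian with eigenvalues $h_1,\dots,h_d$. Put $Q_i=\prod_{k\ne i}(H-h_k)$ and

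$$\Psi(H,\sigma)=\prod_{i\ne j}\operatorname{Tr}Q_i\sigma Q_j\sigma.$$

This expression is symmetric in the $h_k$, so it is a polynomial in the entries of $H$ and $\sigma$. For Hermitian $\sigma$, it is non-zero exactly when $H$ has simple spectrum and all off-diagonal entries of $\sigma$ in the eigenbasis of $H$ are non-zero. This property is unaffected by rescaling $\sigma$ or adding a multiple of $\mathbb 1$ to $H$.

We must show that the set $\mathcal N$ of full-rank entangled states with $\Psi(\ln\rho,\sigma_\rho)=0$ is null. The set $\mathcal S$ is semialgebraic by Carathéodory's theorem, so $\mathcal N$ is definable in the real field with exponentiation. This structure is o-minimal [16]. By cell decomposition, a definable set with empty interior is therefore null [17].

Suppose that $\rho$ is an interior point of $\mathcal N$. Let $W\ne0$ be its witness from Lemma 5, and write $\sigma_\rho=\sum_{k=1}^r|\psi_k\rangle\langle\psi_k|$ with $\psi_k=a_k\otimes b_k$. Then $\langle\psi_k|W|\psi_k\rangle=0$ for all $k$. Order the vectors so that $\psi_1,\dots,\psi_d$ form a basis and $W\psi_1\ne0$.

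For invertible $g=g_A\otimes g_B$ and positive $q_k,t$, set

$$\sigma'=\sum_kq_k\,g|\psi_k\rangle\langle\psi_k|g^\dagger,\qquad W'=t\,(g^{-1})^\dagger Wg^{-1}.$$

Then $W'$ is a witness and $\operatorname{Tr}\sigma'W'=0$. By Lemma 5(b),

$$\Psi(\ln\sigma'-W',\sigma')=0\tag{7}$$

for parameters near $g=\mathbb 1$, $q_k=t=1$. The left side is real analytic on a connected parameter space, so (7) holds for all parameters. By continuity it also holds when $q_k=0$ for $k>d$. We now choose parameters that violate it.

### 2. Choice of the local operators

The product vectors with first factor parallel to $a_1$ or second factor parallel to $b_1$ span only $d_A+d_B-1<d$ dimensions. Hence some $m\le d$ has $a_m\nparallel a_1$ and $b_m\nparallel b_1$.

For complex matrices $G_A,G_B$, put $\Gamma_{kl}=\langle a_k|G_A|a_l\rangle\langle b_k|G_B|b_l\rangle$. For each $2\le l\le d$, the polynomial

$$c_l=\Gamma_{11}\Gamma_{ml}-\Gamma_{m1}\Gamma_{1l}$$

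is non-zero. Indeed, $\psi_l\nparallel\psi_1$, so by symmetry we may assume $a_l\nparallel a_1$. The four matrix elements of $G_A$ in $c_l$ can then be prescribed independently. We can make the second term vanish and keep the first non-zero.

A non-zero polynomial cannot vanish on all pairs of positive definite matrices. Choose $G_A,G_B>0$ with every $c_l\ne0$, and take $g=G_A^{1/2}\otimes G_B^{1/2}$. Absorb $g$ into the $\psi_k$ and $W$, and normalise $\psi_1$.

Let $\phi_2,\dots,\phi_d$ be the projections of $\psi_2,\dots,\psi_d$ onto $\psi_1^\perp$. They form a basis of that space, and

$$\langle\phi_m|\phi_l\rangle=c_l/\Gamma_{11}\ne0\qquad(2\le l\le d).\tag{8}$$

The vector $\chi=W\psi_1$ is non-zero and lies in $\psi_1^\perp$.

### 3. Choice of the weights

Consider $\Sigma(q)=\sum_{k=2}^dq_k|\phi_k\rangle\langle\phi_k|$ on $\psi_1^\perp$. Its ordered eigenvalues are within constant factors of the ordered $q_k$. Its spectrum is therefore simple on some open ball of positive weights. Let $v(q)$ be an analytic unit eigenvector on this ball, with eigenvalue $\lambda(q)>0$.

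We claim that the span $V$ of all the $v(q)$ is $\psi_1^\perp$. Let $I$ be the set of indices $k$ with $\phi_k\not\perp V$, and let $V_I=\operatorname{span}\{\phi_k:k\in I\}$. The eigenvalue equation gives $V\subseteq V_I$. By analyticity, there is a point at which $\langle\phi_k|v\rangle\ne0$ for all $k\in I$. Differentiating there gives

$$(\Sigma-\lambda)\,\partial_kv=(\partial_k\lambda)\,v-\langle\phi_k|v\rangle\,\phi_k.$$

Since $\partial_kv\in V$, we get $V_I\subseteq(\Sigma-\lambda)V+\mathbb Cv$. The right side has dimension at most $\dim V$, because $\Sigma-\lambda$ annihilates $v$. Thus $V=V_I$.

It follows that $\phi_j\perp\phi_k$ whenever $j\notin I$ and $k\in I$. As $I$ is non-empty, (8) forces $I=\{2,\dots,d\}$. This proves the claim.

Consequently $\langle\chi|v(q)\rangle$ is not identically zero on any eigenvector branch. Fix $q$ so that no eigenvector of $\Sigma$ is orthogonal to $\chi$. Let $W_\perp$ be the compression of $W$ to $\psi_1^\perp$. Fix $t>0$ so small that $\ln\Sigma-tW_\perp$ has simple spectrum and its eigenvectors $v_2,\dots,v_d$ satisfy $\langle\chi|v_j\rangle\ne0$.

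### 4. A nearly pure limit

Let $\eta\to0^+$, put $N=\ln(1/\eta)$, and take

$$\sigma'=|\psi_1\rangle\langle\psi_1|+\eta\sum_{k=2}^dq_k|\psi_k\rangle\langle\psi_k|.$$

A unitary $\mathbb 1+O(\eta)$ brings $\sigma'$ to the block form $(1+O(\eta))\oplus(\eta\Sigma+O(\eta^2))$. Therefore

$$H:=\ln\sigma'-tW=\big(0\oplus(\ln\Sigma-N)\big)-tW+O(\eta N).$$

The operator $H+N\mathbb 1$ is $N|\psi_1\rangle\langle\psi_1|$ plus a convergent term. For small $\eta$, the spectrum of $H$ is thus simple. One eigenvector $e_1$ tends to $\psi_1$. The others satisfy $e_j\to v_j$ and have eigenvalues $h_j=-N+O(1)$.

Taking the inner product of $He_j=h_je_j$ with $\psi_1$ gives

$$h_j\langle\psi_1|e_j\rangle=-t\langle\chi|v_j\rangle+o(1)\qquad(j\ge2).$$

Hence $|\langle\psi_1|e_j\rangle|\ge c/N$ for all $j$ and some $c>0$. For small $\eta$ and all $i,j$,

$$|\langle e_i|\sigma'|e_j\rangle|\ge c^2/N^2-O(\eta)>0.$$

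This contradicts (7). ∎

## D. Proof of Theorem 2

### 1. The eigenbasis suffices

Let $\Omega_n=\int\tau^{\otimes n}d\tau$, with the Hilbert–Schmidt probability measure on states. This state commutes with every tensor power $T^{\otimes n}$. Every permutation-invariant state satisfies $\tau_n\le(n+1)^{d^2}\Omega_n$ [18].

For a full-rank state $\rho$ with $D=D(\mathcal S\|\rho)$, and for $\delta>0$, define the spectral projections

$$R_n=\{\Omega_n\le e^{n(D-\delta)}\rho^{\otimes n}\},\qquad T_n(\rho,\delta)=\mathbb 1-R_n.$$

Then $\operatorname{Tr}T_n\rho^{\otimes n}\le e^{-n(D-\delta)}$.

We show that $(T_n)$ is sound. Since $R_n$ is permutation invariant, it suffices to consider permutation-invariant $\tau_n\in\mathcal S_n$. Let $M$ be a sound test that is optimal on $\rho$. Then

$$\operatorname{Tr}M_nR_n\tau_nR_n\le(n+1)^{d^2}e^{n(D-\delta)}\operatorname{Tr}M_n\rho^{\otimes n}\to0.$$

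Inserting $\mathbb 1=M_n+(\mathbb 1-M_n)$ and using Cauchy–Schwarz gives, uniformly in $\tau_n$,

$$\operatorname{Tr}\tau_nR_n\le\sqrt{\operatorname{Tr}M_nR_n\tau_nR_n}+\sqrt{\operatorname{Tr}(\mathbb 1-M_n)\tau_n}\to0.$$

Now let $(\rho_j)$ be dense among the full-rank states diagonal in the given basis. The projections $T_n(\rho_j,\delta)$ all commute. Hence $\prod_{j\le k}T_n(\rho_j,1/k)$ is a sound test for each fixed $k$, and it remains sound if $k$ grows slowly enough with $n$. The resulting test is optimal on every $\rho_j$. Continuity, from Lemmas 5 and 6, proves (a).

### 2. Two optimal states

Let $\rho,\rho'\in\mathcal O_M$, and put $\Delta=\ln\rho'-\ln\rho$, $\sigma=\sigma_\rho$ and $\sigma'=\sigma_{\rho'}$. Theorem 4 gives $E_M(\sigma_y)=0$. Applying (3) to the pair $(\rho',\sigma_y)$ then gives

$$D(\mathcal S\|\rho')=E_M(\rho')\le D(\sigma_y\|\rho')=D(\mathcal S\|\rho)-\operatorname{Tr}\sigma_y\Delta.$$

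By (4), it follows that $\operatorname{Tr}\Delta(\sigma_y-\sigma)\le\frac12\|\Delta\|^2$.

Exchanging the two states gives $\operatorname{Tr}\Delta(\sigma'_y-\sigma')\ge-\frac12\|\Delta\|^2$, where $\sigma'_y=\rho'^{iy}\sigma'\rho'^{-iy}$. We also have $\|\sigma'-\sigma\|_1\le\|\Delta\|$ and $\|\rho'^{iy}-\rho^{iy}\|\le|y|\,\|\Delta\|$. Together these yield

$$|\operatorname{Tr}\Delta(\sigma_y-\sigma)|\le(3+2|y|)\,\|\Delta\|^2\qquad\text{for all }y.\tag{9}$$

Suppose that $\rho$ is generic. In its eigenbasis,

$$\operatorname{Tr}\Delta(\sigma_y-\sigma)=\sum_{i\ne j}\Delta_{ji}\sigma_{ij}(e^{i\omega_{ij}y}-1).$$

Let $\gamma>0$ be the smallest distance between distinct elements of $\{0\}\cup\{\omega_{ij}:i\ne j\}$. Fix a Schwartz function $f$ for which $\int f(y)e^{i\omega y}dy$ equals $1$ at $\omega=0$ and vanishes for $|\omega|\ge1$. Integrating against $\gamma f(\gamma y)e^{-i\omega_{ij}y}$ and using (9), we obtain

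$$|\Delta_{ji}|\le\frac{C(1+1/\gamma)}{|\sigma_{ij}|}\,\|\Delta\|^2\qquad(i\ne j),\tag{10}$$

with an absolute constant $C$. The prefactor is locally bounded on $\mathcal G$.

### 3. Paths and dimension

By (10), $\ln\rho'$ is within $O(\|\Delta\|^2)$ of the diagonal matrix with entries $\ln p_i+\Delta_{ii}$. The spectrum of $\rho$ is simple. For $\rho,\rho'\in\mathcal O_M$ in a small neighbourhood of a generic state, the ordered eigenvalues and the eigenprojections therefore satisfy, uniformly,

$$\ln p_i'=\ln p_i+\Delta_{ii}+O(\|\Delta\|^2),\qquad\|P_i'-P_i\|=O(\|\Delta\|^2).\tag{11}$$

Along a Lipschitz path in $\mathcal O_M\cap\mathcal G$, the second estimate shows that each $P_i$ has derivative zero everywhere. The eigenprojections are constant, so the states on the path commute. Together with (a), this proves (b).

On a small enough neighbourhood, (10) and the first estimate in (11) give $\|\Delta\|\le2\max_i|\ln p_i'-\ln p_i|$. Thus $\mathcal O_M\cap\mathcal G$ is locally a Lipschitz image of a subset of the $(d-1)$-dimensional simplex. A countable cover gives the dimension bound, and Lemma 1 then shows that $\mathcal O_M$ is null.

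The bound is attained by applying (a) to the eigenbasis of a generic state, because $\mathcal G$ is open. This proves (c). ∎

## E. Proof of Theorem 3

Write $D=D(\mathcal S\|\rho)$. For a continuous function $b:K\to\mathbb R$, put

$$R_b=\int\beta(y)\max_{X\in K}\big[\operatorname{Tr}\widetilde X\sigma_y-b(X)\big]dy,\qquad V_M=\min_{X\in K}\big[E_M(\rho+\varepsilon X)+\varepsilon b(X)\big].$$

We prove that

$$\sup_MV_M=D-\varepsilon R_b+o(\varepsilon).\tag{12}$$

The choice $b=0$ gives (1). By (5), the choice $b(X)=\operatorname{Tr}\widetilde X\bar\sigma$ gives (2).

### 1. Achievability

We use the following case of the multivariate Golden–Thompson inequality [12]. For positive definite $B,R,S$,

$$\ln\operatorname{Tr}e^{\ln B-\ln R+\ln S}\le\int\beta(y)\ln\operatorname{Tr}\big[BR^{-1/2+iy}SR^{-1/2-iy}\big]dy.\tag{13}$$

**Proposition 8.** *Let $\rho_1,\dots,\rho_J$ be full-rank states, and let $c_1,\dots,c_J\in\mathbb R$ satisfy*

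$$\int\beta(y)\max_j\Big[c_j+\ln\operatorname{Tr}\big(\sigma_y\,\rho^{-1/2}\rho_j\rho^{-1/2}\big)\Big]dy\le D.\tag{14}$$

*For every $\delta>0$, some sound test has $E_M(\rho_j)\ge c_j-\delta$ for all $j$.*

**Proof.** For an integer $k\ge1$, put

$$B=\sum_je^{kc_j}\rho_j^{\otimes k},\qquad W_k=\ln\sigma^{\otimes k}-\ln\rho^{\otimes k}-kD\,\mathbb 1.$$

Apply (13) with $R=\rho^{\otimes k}$ and $S=\sigma^{\otimes k}$, and bound the sum over $j$ by $J$ times its largest term. By (14), $\ln\operatorname{Tr}e^{\ln B+W_k}\le\ln J$.

The operator $W_k$ is a sum of single-copy witnesses, so $\operatorname{Tr}\tau W_k\ge0$ for $\tau\in\mathcal S_k$. The Gibbs variational principle gives

$$D(\tau\|B)\ge\operatorname{Tr}\tau W_k-\ln\operatorname{Tr}e^{\ln B+W_k}\ge-\ln J\qquad(\tau\in\mathcal S_k).$$

Apply the generalised Sanov theorem to the state $B/\operatorname{Tr}B$ on $A^k:B^k$. It gives a sound test whose element $M'_m$ on $m$ blocks satisfies

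$$\operatorname{Tr}M'_mB^{\otimes m}\le e^{m\ln J+o(m)}.$$

On $n$ copies, use this test with $m=\lfloor n/k\rfloor$ and ignore the remaining copies. Since $B^{\otimes m}\ge e^{kmc_j}\rho_j^{\otimes km}$, the exponent on $\rho_j$ is at least $c_j-(\ln J)/k$. Take $k$ large. ∎

Now choose a finite net $(X_j)$ in $K$, and put

$$\rho_j=\rho+\varepsilon X_j,\qquad c_j=D-\varepsilon R_b-\varepsilon b(X_j).$$

The logarithm in (14) equals $\ln(1+\varepsilon\operatorname{Tr}\widetilde X_j\sigma_y)$, which is at most $\varepsilon\operatorname{Tr}\widetilde X_j\sigma_y$. Hence (14) holds. The Lipschitz constant of $E_M$ does not depend on $M$. Refining the net and letting $\delta\to0$ therefore gives $\sup_MV_M\ge D-\varepsilon R_b$, using only sound tests.

### 2. Converse

Fix $0<a<1/2$ and put $\alpha=1/(1-2a)$. For positive definite $\tau$ and a full-rank state $\rho'$, we have the standard sandwiched Rényi bound

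$$\operatorname{Tr}M_n\tau^{\otimes n}\le\big(\operatorname{Tr}M_n\rho'^{\otimes n}\big)^{2a}\,\big\|\rho'^{-a}\tau\rho'^{-a}\big\|_\alpha^n.\tag{15}$$

It follows from Hölder's inequality and the Araki–Lieb–Thirring inequality, which gives $\operatorname{Tr}(R^aM_nR^a)^{1/2a}\le\operatorname{Tr}RM_n^{1/2a}\le\operatorname{Tr}RM_n$ for $R=\rho'^{\otimes n}$.

Take $\rho'=\rho+\varepsilon X$ and $\tau=\rho^a\sigma_y^{1/\alpha}\rho^a$. Expand

$$\rho'^{-a}\rho^a=\mathbb 1+\varepsilon Z+O(\varepsilon^2),\qquad Y_a(X):=-(Z+Z^\dagger).$$

The linear map $Y_a$ depends continuously on $a\in(0,1/2]$. Moreover $Y_{1/2}(X)=\widetilde X$, because $\rho^{1/2}\rho'^{-1}\rho^{1/2}=(\mathbb 1+\varepsilon\widetilde X)^{-1}$.

Differentiating the Schatten norm at $\sigma_y^{1/\alpha}$, where it equals one, gives

$$\ln\big\|\rho'^{-a}\tau\rho'^{-a}\big\|_\alpha=-\varepsilon\operatorname{Tr}Y_a(X)\sigma_y+O(\varepsilon^2).$$

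For fixed $a$, the remainder is uniform in $X\in K$ and $y\in\mathbb R$, since the $\sigma_y$ lie in a compact set of positive definite matrices.

Let $M$ be admissible, and let $w$ be the function (6). Use (15) together with $E_M(\rho')\ge V_M-\varepsilon b(X)$, and choose the best $X$ for each $y$. This yields

$$w(a+iy)\le2a(D-V_M)-\varepsilon\max_{X\in K}\big[\operatorname{Tr}Y_a(X)\sigma_y-2a\,b(X)\big]+O(\varepsilon^2).$$

Since $w(iy)\le0$, Lemma 7 gives $\int\beta_a(y)w(a+iy)\,dy\ge0$. Therefore

$$V_M\le D-\varepsilon\int\beta_a(y)\max_{X\in K}\Big[\frac{\operatorname{Tr}Y_a(X)\sigma_y}{2a}-b(X)\Big]dy+O(\varepsilon^2),$$

with a remainder independent of $M$. The integral tends to $R_b$ as $a\to1/2$. Letting first $\varepsilon\to0$ and then $a\to1/2$ completes the proof of (12).

### 3. When the first-order loss vanishes

Each function $y\mapsto\operatorname{Tr}\widetilde X(\sigma_y-\bar\sigma)$ is continuous and has $\beta$-mean zero. Their maximum over $X\in K$ has mean zero exactly when they all coincide. This happens exactly when $\operatorname{Tr}(\widetilde X-\widetilde X')\sigma_y$ is constant in $y$ for all $X,X'\in K$. Under (G1) and (G2), it is equivalent to $X-X'$ being diagonal in the eigenbasis of $\rho$. ∎

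## F. An unknown local phase

Let $F$ be the swap on two qubits, which is a witness. Put

$$\sigma=\frac12|01\rangle\langle01|+\frac12\cdot\frac{2\,\mathbb 1-F}{6},\qquad\rho\propto\exp(\ln\sigma-F).$$

The state $(2\,\mathbb 1-F)/6$ is a separable Werner state, and $\operatorname{Tr}\sigma F=0$. By Lemma 5(b), $\sigma_\rho=\sigma\ne\rho$, so $\rho$ is entangled.

Suppose that the source emits $\rho_\theta=e^{-i\theta G}\rho e^{i\theta G}$, where $G=\frac12(|0\rangle\langle0|-|1\rangle\langle1|)\otimes\mathbb 1$ and $|\theta|\le\varepsilon$ is unknown. All these states have the same reverse relative entropy of entanglement. Up to $O(\varepsilon^2)$, the family is $\rho+\varepsilon K$ with $K=\{sX:|s|\le1\}$ and $X=-i[G,\rho]$. By Lemma 6, the correction does not affect the first-order loss.

The vectors $|00\rangle$ and $|11\rangle$ are common eigenvectors of $\sigma$, $F$ and $G$. On the span of $|01\rangle,|10\rangle$, with Pauli matrices $\mathsf X,\mathsf Z$,

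$$\sigma=\tfrac5{12}\mathbb 1+\tfrac14\mathsf Z-\tfrac1{12}\mathsf X,\qquad F=\mathsf X,\qquad G=\tfrac12\mathsf Z.$$

The Bloch axis of $\ln\sigma-F$ is parallel to neither that of $\sigma$ nor that of $G$. In the eigenbasis of $\rho$ on this block we thus have $\sigma_{12}G_{12}\ne0$, and we may order the eigenvalues so that $\omega=\ln(p_1/p_2)>0$.

Here $\operatorname{Tr}\widetilde X\sigma_y=2\operatorname{Re}(\widetilde X_{21}\sigma_{12}e^{i\omega y})$ and $|\widetilde X_{21}|=2|G_{12}|\sinh(\omega/2)$. Since $D(\mathcal S\|\rho_\theta)$ is constant, (5) gives $\operatorname{Tr}\widetilde X\bar\sigma=0$, so $\widetilde X_{21}\sigma_{12}$ is purely imaginary. Theorem 3 gives the loss

$$4\varepsilon\,|G_{12}\sigma_{12}|\sinh(\omega/2)\int\beta(y)\,|\sin\omega y|\,dy+o(\varepsilon),$$

whose linear coefficient is strictly positive.
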